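# A Short Proof of Partial Completeness for Quantitative Association Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the partial completeness theorem of Srikant and Agrawal. The theorem concerns a table whose $n$ quantitative attributes are partitioned into intervals. If every interval with more than one value has support at most $\mathit{minsup}\times(K-1)/(2n)$, then the frequent itemsets over the intervals are $K$-complete. In particular, each frequent itemset has a generalization among them with at most $K$ times its support. We read an itemset as a list of comparisons and use one fact: an order-preserving map can change the outcome of a comparison $a\le b$ only by creating a tie. One inequality then covers any number of attributes and all subsets of an itemset. Under the same hypothesis, it also gives a better confidence threshold for rules.

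## 1 Introduction

A quantitative association rule relates ranges of values in a relational table, as in "70% of customers aged 24 to 33 hold one or two credit cards". Srikant and Agrawal [SA96] mine such rules by cutting each quantitative attribute into *base intervals* and considering only unions of adjacent base intervals. A rule whose endpoints fall inside base intervals can then be found only in a more general form.

The central guarantee of [SA96], its Lemma 3, bounds the support gained in this generalization. We refer to it as the **Partial Completeness Theorem**. In this paper, we prove it with the same constant, for arbitrary data and with categorical attributes allowed.

### 1.1 The Original Argument

The proof in [SA96] has three stages.

- *One attribute.* A preliminary lemma takes the smallest union of base intervals covering a range, and examines the intervals that the range spans only in part.
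- *Several attributes.* That argument is extended to boxes, with a figure showing the extra area in two dimensions.
- *Subsets.* The argument is invoked again for the subsets of an itemset.

### 1.2 Our Approach

The algorithm of [SA96] replaces each value $v$ in a record by the number $f(v)$ of its base interval. We apply the same map to the endpoints in an itemset, and ask when a single comparison changes its outcome. This can happen only if its two sides are different values with the same number.

Figure 1 shows an example with base intervals 20..24, 25..29, 30..34 and 35..39. Two records are gained, because 21 ties with the endpoint 24 and 34 ties with the endpoint 33.

| Age | 21 | 24 | 26 | 33 | 34 | 39 |
|---|---|---|---|---|---|---|
| $f(\text{Age})$ | 1 | 1 | 2 | 3 | 3 | 4 |
| $24\le \text{Age}\le 33$ | no | yes | yes | yes | no | no |
| $f(24)\le f(\text{Age})\le f(33)$ | **yes** | yes | yes | yes | **yes** | no |

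Figure 1: Only ties change a comparison

It does not matter whether two comparisons involve the same attribute, so we need no one-attribute lemma, no minimal cover and no geometry of boxes. Each comparison is translated separately, so the claim about subsets is an instance of the claim about itemsets.

The original proof is already short, and the simplification is correspondingly modest. We reach the same generalization as [SA96] and add up the same $2n$ error terms, but do so in one stage instead of three.

We state the problem in Section 2 and prove the theorem in Section 3.1. Sections 3.2 and 3.3 give consequences and examples, on which the proof does not depend.

### 1.3 Related Work

The theorem and its definitions are from [SA96], as are Corollary 1 with its ratio argument and the equi-depth conclusions of Section 3.3. We know of no other published proof of the theorem. The exposition in [Mün19] quotes the resulting number of intervals without proof.

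The fact about ties is not new. Piatetsky-Shapiro and Connell [PSC84] use equal-height histograms to bound the error in counting the records that satisfy one comparison. Closest to our viewpoint are the Column Sketches of [HKI18]. These evaluate a comparison on lossy order-preserving codes, consult the original value only when its code equals that of the endpoint, and give frequent values their own codes. We use that observation as a proof device. Enclosing boxes in grid boxes of nearly equal measure is also standard in work on bracketing covers (see [Gne08]).

No result from these papers is assumed below.

## 2 Problem Statement

A table is a finite, nonempty collection of records. Each attribute $x$ has a finite set of possible values, represented by integers, and $R_x$ is its value in record $R$. There are $n$ quantitative attributes and any number of categorical ones.

An *item* is a triple $\langle x,l,u\rangle$ whose *endpoints* $l\le u$ are values of $x$, with $l=u$ if $x$ is categorical. An *itemset* is a set of items on distinct attributes. A record $R$ *supports* an itemset $X$ if it passes the two comparisons

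$$l\le R_x \qquad\text{and}\qquad R_x\le u$$

for each item $\langle x,l,u\rangle$ of $X$. (Any comparison involving a missing field fails.) We write $\mathrm{support}(X)$ for the fraction of records supporting $X$.

Given $\mathit{minsup}>0$, we call $X$ *frequent* if $\mathrm{support}(X)\ge\mathit{minsup}$. Dropping comparisons cannot lower support, so subsets of frequent itemsets are frequent. An itemset *generalizes* $X$ if it has the same attributes and each of its ranges contains the corresponding range of $X$.

For itemsets $A$ and $B$ on disjoint attributes, the *rule* $A\Rightarrow B$ has support $\mathrm{support}(A\cup B)$ and confidence $\mathrm{support}(A\cup B)/\mathrm{support}(A)$.

Following [SA96], a family $\mathcal Q$ is *$K$-complete* if it consists of frequent itemsets, is closed under taking subsets, and contains for each frequent $X$ an itemset $X'$ such that

- (i) $X'$ generalizes $X$ and $\mathrm{support}(X')\le K\times\mathrm{support}(X)$;
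- (ii) each $Y\subseteq X$ has a generalization $Y'\subseteq X'$ with $\mathrm{support}(Y')\le K\times\mathrm{support}(Y)$.

**Notation.** The values of each attribute are partitioned into base intervals, numbered in increasing order. Each categorical value is a base interval by itself. We write

- $f(v)$ for the number of the base interval containing $v$, the attribute being understood;
- $s$ for the largest support of a base interval with more than one value, or $0$ if there is none;
- $\mathcal P$ for the family of frequent itemsets whose ranges are unions of base intervals.

## 3 Partitioning Quantitative Attributes

### 3.1 Partial Completeness

**Theorem 1** *Let $K\ge1$. If $2ns\le(K-1)\times\mathit{minsup}$, then $\mathcal P$ is $K$-complete.*

**Proof:** The family $\mathcal P$ consists of frequent itemsets and is closed under subsets. Given a frequent $X$, define $\widehat X$ by replacing each of its comparisons $a\le b$ with $f(a)\le f(b)$. Since $f$ is nondecreasing, a true comparison stays true, and a false one becomes true only if

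$$a\ne b\quad\text{and}\quad f(a)=f(b).$$

Thus $\widehat X$ generalizes $X$, and each record it gains has a value that differs from an endpoint of $X$ but shares that endpoint's base interval. This is possible only for the at most $2n$ quantitative endpoints, and for each it involves at most a fraction $s$ of the records. Hence

$$\mathrm{support}(X)\;\le\;\mathrm{support}(\widehat X)\;\le\;\mathrm{support}(X)+2ns\;\le\;K\times\mathrm{support}(X),\tag{1}$$

where the last step uses $\mathit{minsup}\le\mathrm{support}(X)$. So $\widehat X$ satisfies (i), and it lies in $\mathcal P$ because it is frequent and tests only interval numbers. Any $Y\subseteq X$ is frequent and has $\widehat Y\subseteq\widehat X$, so (1) for $Y$ gives (ii). □

Lemma 3 of [SA96] assumes $s<\mathit{minsup}\times(K-1)/(2n)$, and is therefore contained in Theorem 1. Lemma 2 of that paper is the case $n=1$. The proof is unchanged if "frequent" is defined by a strict inequality. It also allows $n$ to be replaced by the largest number of quantitative items in a frequent itemset.

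### 3.2 From Itemsets to Rules

We first recover Lemma 1 of [SA96], which holds for any $K$-complete family.

**Corollary 1** *Let $\mathcal Q$ be $K$-complete, and let $A\Rightarrow B$ have confidence $c$, with $A\cup B$ frequent. Then $A$ and $B$ have generalizations $A'$ and $B'$ such that $A'\cup B'\in\mathcal Q$, the support of $A'\Rightarrow B'$ is at most $K$ times that of $A\Rightarrow B$, and its confidence lies in $[c/K,\,Kc]$.*

**Proof:** Take $X'$ for $X=A\cup B$, and split it by attributes into $A'$ and $B'$. The only subset of $X'$ that can generalize $A$ is $A'$. By (i) and (ii), the numerator and denominator of the confidence are each multiplied by a factor in $[1,K]$. □

To represent all rules with minimum support and confidence at least $\mathit{minconf}$, it is therefore enough to mine $\mathcal Q$ at confidence $\mathit{minconf}/K$. For $\mathcal P$, the additive bound in (1) gives more.

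**Corollary 2** *Assume $2ns\le(K-1)\times\mathit{minsup}$. If $A\Rightarrow B$ has confidence $c$ and $A\cup B$ is frequent, then $\widehat A\Rightarrow\widehat B$ has confidence at least $c/(1+(K-1)c)$.*

**Proof:** By (1), the reciprocal of its confidence is

$$\frac{\mathrm{support}(\widehat A)}{\mathrm{support}(\widehat A\cup\widehat B)}\;\le\;\frac{\mathrm{support}(A)+2ns}{\mathrm{support}(A\cup B)}\;\le\;\frac1c+K-1.\qquad\square$$

This bound increases with $c$. For example, with $K=2$ and $\mathit{minconf}=25\%$, it is enough to mine $\mathcal P$ at 20% confidence, where Corollary 1 asks for 12.5%.

### 3.3 Choosing the Number of Partitions

Theorem 1 certifies any partitioning at the level

$$K=1+\frac{2ns}{\mathit{minsup}}.\tag{2}$$

In this section we assume that no fields are missing. A partition of an attribute into $N$ intervals is *equi-depth* if each interval has support $1/N$. Repeated values may prevent such a partition from existing. If every quantitative attribute is partitioned in this way, then $s\le 1/N$. For $K>1$, the family $\mathcal P$ is then $K$-complete whenever

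$$N\;\ge\;\frac{2n}{\mathit{minsup}\times(K-1)},$$

which is the number of intervals given in [SA96].

**Lemma 1** *Fix the number of intervals for each quantitative attribute. If equi-depth partitions with these numbers exist, they minimize the level (2).*

**Proof:** It suffices to consider one attribute with $N$ intervals. Since an equi-depth partition exists, each value has support at most $1/N$. Take any partition into $N$ intervals, and let $j$ of them be single values. If $j=N$, it is the only partition into $N$ intervals. Otherwise its other $N-j$ intervals have total support at least $(N-j)/N$, so one of them has support at least $1/N$. □

Consequently, whenever (2) certifies a level with given numbers of intervals, equi-depth partitions of those sizes, if they exist, also achieve it. This is the sense in which we recover Lemma 4 and Corollary 1 of [SA96].

**Example (Lemma 1 concerns the certified level).** Equi-depth partitioning need not minimize the least $K$ for which $\mathcal P$ is actually $K$-complete. Take one attribute with six equally frequent values and $\mathit{minsup}=60\%$. The frequent ranges are those with at least four values. The equi-depth partition $\{1,2\},\{3,4\},\{5,6\}$ must enlarge 2..5 to 1..6, so it needs $K\ge 3/2$. The partition $\{1\},\{2,3,4,5\},\{6\}$ enlarges only the frequent ranges 1..4 and 3..6, each by one value, so it achieves $K=5/4$.

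**Example (the constant $2n$ cannot be lowered).** Give each of $n$ attributes the base intervals $\{1,2\},\{3\},\{4,5\},\{6\}$. Choose positive rationals $\mathit{minsup}$ and $t$ with $\mathit{minsup}+2nt\le1$, and distribute the records as follows:

- a fraction $\mathit{minsup}$ at $(3,\ldots,3)$;
- a fraction $t$ at each of the $2n$ points obtained from it by changing one coordinate to 1 or 5;
- the rest at $(6,\ldots,6)$.

Then $s=t$. The itemset with range 2..4 on every attribute has support $\mathit{minsup}$. Any generalization in $\mathcal P$ covers 1..5 on every attribute, and so has support at least $\mathit{minsup}+2ns$. For this table, no level below (2) is valid.

## 4 Conclusions

We proved the Partial Completeness Theorem by applying the interval numbering to both sides of every comparison and counting ties. The resulting inequality (1) replaces the separate treatment of one attribute, several attributes and subsets. Under the hypothesis of the theorem, it also allows rules to be mined at confidence $\mathit{minconf}/(1+(K-1)\,\mathit{minconf})$ instead of $\mathit{minconf}/K$.

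**Future Work:** The level (2) is exact for some tables and pessimistic for others. It would be useful to know how efficiently one can find, for a given table and number of intervals, the partitioning with the smallest actual level.
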